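# Trading Passes for Memory in High-Confidence Estimation of the Kernel Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

The mean of a feature map can be learned with small expected error by one pass of stochastic gradient descent. If the error must be at most $\epsilon$ except with probability $\delta$, the known sample-optimal estimators need much more memory. We determine how far repeated passes can replace that memory. For features in $\mathbb R^d$ with covariance at most $\sigma^2I$, and for $\epsilon\le\sigma$, the sample complexity with $p$ passes and $S$ bits is
$$\frac{\sigma^2}{\epsilon^2}\Big(d+\log\frac1\delta+\Big(\frac{d^2}{pS}\Big)^{1/3}\log\frac1\delta\Big),$$
up to $d^{o(1)}$ and logarithmic factors. This holds for every $p$ and every $S$ large enough to store a few vectors. The lower bound covers all algorithms, even those that remember the outcome of every earlier pass for free. The upper bound is attained in polynomial time. At $\delta=e^{-d}$, the optimal sample size requires $pS=\Omega(d^2)$. It follows that nearly $d$ passes are needed with nearly linear memory, and that an estimator based on matrix–vector products needs nearly $d$ of them even with unlimited memory.

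## 1 Introduction

The anomaly detector EXPoSE gives a query $y$ the score
$$\eta(y)=\langle\phi(y),\mu\rangle,$$
where $\phi$ is a feature map and $\mu$ is the mean feature vector of the normal data. Schneider, Ertel and Palm [SEP15] train it by stochastic gradient descent on $f(w)=\frac12\|w\|^2-\langle\mu,w\rangle$. For a bounded kernel, one pass over $O(1/\epsilon^2)$ samples gives mean squared error $\epsilon^2$, whatever the size of the dataset. They therefore set aside methods that reread the data.

A user, however, wants $\|w-\mu\|\le\epsilon$ except with a prescribed probability $\delta$. For features with covariance $\Sigma$ and $\epsilon^2\le\|\Sigma\|$, the optimal sample size then has the *sub-Gaussian* order $(\operatorname{tr}\Sigma+\|\Sigma\|\log(1/\delta))/\epsilon^2$ [LM19]. The running average does not attain it. The estimators that do attain it search the data for directions in which a few samples have too much influence.

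Power iteration finds such directions in a few passes with constant probability. One might hope that a few passes also give sub-Gaussian confidence in small memory. We show that they do not, and we determine what each further pass is worth.

### 1.1 Contributions & Related Work

**Definition 1.** An estimator $w$ is *$(\epsilon,\delta)$-accurate* for a class of distributions if $\Pr(\|w-\mu\|>\epsilon)\le\delta$ for every member of the class.

Theorems 1 and 2 determine the sample size needed for this guarantee as a function of accuracy, confidence, effective rank, memory and number of passes. Up to lower-order factors, passes and memory enter only through their product.

Sub-Gaussian estimation in polynomial time is due to Hopkins [Hop20]. Faster methods take time $\tilde O(n^2d)$ [LLVZ20] or $\tilde O(nd+d\log^2(1/\delta))$ [DL22]. Both are cubic when $n$, $d$ and $\log(1/\delta)$ are comparable. Corollary 2 shows that methods based on matrix–vector products cannot avoid this.

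Clipped gradient descent uses one pass and $O(d)$ words. Its analysis by Tsai et al. [TPBR22] was improved by Das et al. [DNP+24], whose confidence term is essentially $\sqrt{\|\Sigma\|\operatorname{tr}\Sigma}\,\log(1/\delta)/\epsilon^2$. The closest multi-pass result is the robust estimator of Diakonikolas et al. [DKPP22]. For moderate $\delta$ it uses polylogarithmically many passes and nearly linear memory. Our lower bound rules this out for exponentially small $\delta$ at the optimal sample size.

Memory lower bounds are known for other statistical problems [DH24, BGL+24, GHPS26, MST26], several of them for multiple passes. They concern constant failure probability, where the running average is already optimal for our problem.

The lower bound combines Talagrand's sequential coupling [Tal96] with the replacement of a process by a Markov process with the same marginals [Gyö86]. Related Gaussian correlation problems were studied in distributed testing [HLPS19]. The algorithm draws on spectral filtering [DHL19, DKPP22], streaming power iteration [PX24], sketch switching [BJWY20] and Landau–Kolmogorov inequalities for semigroups [KR70]. The main technical contributions are Propositions 1 and 3.

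## 2 Problem Description

We observe independent feature vectors $X_1,\dots,X_n\in\mathbb R^d$ with a common law. For an integer $1\le r\le d$, let $\mathcal P(\sigma,r,R)$ consist of the laws with
$$\Sigma\preceq\sigma^2I,\qquad \operatorname{tr}\Sigma\le r\sigma^2,\qquad\|\mu\|\le R.$$

**Definition 2.** A *$(p,S)$-algorithm* reads $X_1,\dots,X_n$ in this order $p$ times. During a pass it has a state in $\{0,1\}^S$, initially zero. The next state is any measurable function of the current state and sample, the position, the pass number, a random string $\omega$ independent of the data, and the final states of all earlier passes. The $p$ final states form the *transcript*. The output is a function of the transcript and $\omega$.

Ordinary $p$-pass algorithms with $S$ bits of memory are a special case.

Throughout, $S\ge d$, $R\ge10\epsilon$ and $L=\log(1/\delta)\ge6$. The letters $c,C$ denote positive absolute constants. Put
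$$\nu=\max\{1,\sigma^2/\epsilon^2\},\qquad r_\epsilon=r\min\{1,\sigma^2/\epsilon^2\},$$
so that $\nu r_\epsilon=r\sigma^2/\epsilon^2$. The sample complexity will turn out to be
$$n^\star=\nu\Big(r_\epsilon+L+L\Big(\frac{r_\epsilon^2}{pS}\Big)^{1/3}\Big).$$

## 3 Bounded Memory on Gaussian Data

In our hard distribution most samples are shifted slightly along a hidden direction, and rare ones are shifted far the opposite way. We show that, with a probability that is not too small, the algorithm behaves on these data as it would on pure noise.

Write $\gamma$ for standard Gaussian measure, $D$ for relative entropy and $I$ for mutual information. We use three known facts.

* **(G1)** Every law $Q$ on Euclidean space has a coupling $X\sim Q$, $\xi\sim\gamma$ with $\mathbb E\|X-\xi\|^2\le2D(Q\|\gamma)$ [Tal96].
* **(G2)** Suppose the coordinate pairs of $(U,U')$ are independent copies of a Gaussian pair with correlation $\varrho$. If $Z-U-U'$ is a Markov chain, then $I(Z;U')\le\varrho^2I(Z;U)$. This is entropy decay along the Ornstein–Uhlenbeck semigroup [BGL14].
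* **(G3)** If orthogonal projections $\Pi_j$ and weights $c_j\ge0$ satisfy $\sum_jc_j\Pi_j\preceq\lambda I$, then $\sum_jc_jD(\Pi_jQ\|\Pi_j\gamma)\le\lambda D(Q\|\gamma)$ [CC09, Leh13]. The usual statement assumes equality in the hypothesis, which can be arranged by adding projections.

Fix integers $s\ge2$, $G\ge1$ and a number $\alpha>0$ with
$$A:=Gs(s-1)\alpha^2\le\tfrac12.$$
Put $B=sG$ and $\kappa=s\alpha^2$. Split $\{1,\dots,B\}$ into $G$ consecutive groups of size $s$. In each group choose one index, uniformly and independently. Set $a_t=-(s-1)\alpha$ at the chosen indices and $a_t=\alpha$ elsewhere. Then
$$\mathbb Ea=0,\qquad\mathbb Eaa^\top\preceq\kappa I,\qquad\|a\|^2=A.$$
For $\theta\in\mathbb R^r$ let $P_{\theta,a}$ be the product of the laws $P_t=\mathcal N(a_t\theta,(1-a_t^2)I)$.

A subset of $(\mathbb R^r)^B$ has *width* $e^H$ if it is recognized by a deterministic program that reads the $B$ vectors once, in order, with at most $e^H$ states at each step.

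**Proposition 1.** Let $X\sim\gamma$ on $(\mathbb R^r)^B$, and let $V$ take at most $e^{3H}$ values. Suppose that, given $V=v$, the law of $X$ is $\gamma$ conditioned on a set $E_v$ of width $e^H$. If $V$, $a$ and $\theta\sim\gamma$ are independent, then
$$\mathbb E\log\frac{\gamma(E_V)}{P_{\theta,a}(E_V)}\le8\kappa H.$$

**Proof.** *Step 1: a coupling.* Let $M_t$ be the state of the program for $E_V$ after $t$ inputs, and put $Z_t=(V,M_{t-1})$. The law $Q_t$ of $X_t$ given $(V,X_{<t})$ depends only on $Z_t$, since its $\gamma$-density is proportional to the acceptance probability from the next state. The chain rule gives
$$\sum_t\mathbb ED(Q_t\|\gamma)=-\mathbb E\log\gamma(E_V)=I(X;V)\le3H.\tag{1}$$

Generate $V$ first. Then generate the pairs $(X_t,\xi_t)$ successively, using a coupling (G1) of $Q_t$ and $\gamma$ that depends only on $t$ and $Z_t$. The pair $(V,X)$ has its original law. Each $\xi_t$ is standard Gaussian and independent of everything generated before step $t$. For $\Delta_t=X_t-\xi_t$ we have $\sum_t\mathbb E\|\Delta_t\|^2\le6H$.

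Draw $a$ and $g\sim\gamma$ independently of all this, and set
$$\theta=\sum_ta_t\xi_t+\sqrt{1-A}\,g.$$
Given $(V,a)$, this vector is standard Gaussian. Hence $(V,a,\theta)$ has the law in the statement. Moreover, the law of $\xi_t$ given $(\theta,a)$ is $P_t$.

*Step 2: a Markov process that stays in $E_V$.* Fix $(V,\theta,a)$. Run the program on new inputs, drawing the $t$-th input from the conditional law of $X_t$ given $(V,\theta,a)$ and given that $M_{t-1}$ equals the current state. By induction, the state at time $t$ has the same conditional law as $M_t$. So the program accepts almost surely.

Consequently $-\log P_{\theta,a}(E_V)$ is at most the relative entropy of the new inputs with respect to $P_{\theta,a}$. Put $\psi_t=\log(dP_t/d\gamma)$. By the chain rule, the expectation of this relative entropy is
$$\sum_t\big[I(X_t;\theta\mid Z_t,a)+\mathbb ED(Q_t\|\gamma)-\mathbb E\psi_t(X_t)\big].$$

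Given $(Z_t,\xi_t,a)$, the vector $X_t$ is independent of $g$ and the other $\xi_i$, and hence of $\theta$. Also $\xi_t$ is independent of $(Z_t,a)$. Therefore
$$I(X_t;\theta\mid Z_t,a)\le I(\xi_t;\theta\mid Z_t,a)=I(\xi_t;\theta\mid a)+I(\xi_t;Z_t\mid\theta,a).$$
Since $I(\xi_t;\theta\mid a)=\mathbb E\psi_t(\xi_t)$, subtracting (1) yields
$$\mathbb E\log\frac{\gamma(E_V)}{P_{\theta,a}(E_V)}\le\sum_t\mathbb E[\psi_t(\xi_t)-\psi_t(X_t)]+\sum_tI(\xi_t;Z_t\mid\theta,a).\tag{2}$$

*Step 3: the first sum.* Given $a$, both $X$ and $\xi$ are standard Gaussian, so the quadratic terms of $\psi_t$ cancel in expectation. With $a_t'=a_t/(1-a_t^2)$, the first sum equals
$$-\sum_{t,i}\mathbb E[a_t'a_i]\;\mathbb E\langle\Delta_t,\xi_i\rangle.$$
The entries of $a$ take two values $u>0>v$ with $u^2+v^2\le\frac12$. Thus $a_t'=\lambda a_t+\text{const}$, where
$$\lambda=\frac{1+uv}{(1-u^2)(1-v^2)}\in(0,2].$$
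As $\mathbb Ea=0$, we get $\mathbb E[a_t'a_i]=\lambda\mathbb E[a_ta_i]$. The vectors $\sum a_tX_t$ and $\sum a_t\xi_t$ have equal second moments. So the first sum is
$$-\lambda\,\mathbb E\Big\langle\sum_ta_t\Delta_t,\sum_ta_t\xi_t\Big\rangle=\frac\lambda2\,\mathbb E\Big\|\sum_ta_t\Delta_t\Big\|^2\le6\kappa H,$$
where the last step uses the independence of $a$ and $\Delta$.

*Step 4: the second sum.* The term $t=1$ vanishes. For $t>1$ fix $a$, and put $U_t=\sum_{i<t}a_i\xi_i$ and $A_t=\sum_{i<t}a_i^2$. Given $\theta$, the variables $Z_t-U_t-\xi_t$ form a Markov chain, and $(U_t,\xi_t)$ is Gaussian with squared correlation
$$\frac{a_t^2A_t}{(1-a_t^2)(1-A_t)}\le2a_t^2A_t.$$
By (G2), and because $Z_t-U_t-\theta$ is also a Markov chain,
$$I(\xi_t;Z_t\mid\theta)\le2a_t^2A_t\,I(U_t;Z_t\mid\theta)\le2a_t^2A_t\,I(U_t;Z_t).$$

Now average over $a$. Apply (G3) to the law of $\xi_{<t}$ given $Z_t$, with the projections $(a_{<t}a_{<t}^\top/A_t)\otimes I_r$. This gives
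$$I(\xi_t;Z_t\mid\theta,a)\le2\,\big\|\mathbb E[a_t^2\,a_{<t}a_{<t}^\top]\big\|\;I(\xi_{<t};Z_t).$$
Here $I(\xi_{<t};Z_t)=I(\xi_{<t};M_{t-1}\mid V)\le H$.

The matrix is block diagonal over the groups. Each earlier group has a block of norm at most $\kappa\mathbb Ea_t^2$. In the group of $t$, the event that $t$ is chosen contributes at most $\kappa\mathbb Ea_t^2$, and its complement contributes at most $\kappa\alpha^2\le\kappa\mathbb Ea_t^2$. The second sum in (2) is therefore at most $4\kappa AH\le2\kappa H$. $\square$

### 3.1 Multiple Passes

For $0<\beta\le1/(2s)$, let $P_\theta$ be the law of $a_0\theta+\sqrt{1-a_0^2}\,g$. Here $g\sim\gamma$, and independently $a_0=-(s-1)\alpha$ with probability $\beta$ and $a_0=\alpha$ otherwise.

**Proposition 2.** Fix a $(p,S)$-algorithm on $N$ vectors in $\mathbb R^r$, and fix $\omega$. Let $T_0$ and $T_\theta$ be the laws of its transcript on independent samples from $\gamma$ and from $P_\theta$. Then
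$$\mathbb E_{\theta\sim\gamma}D(T_0\|T_\theta)\le\Big\lceil\frac NB\Big\rceil\Big(8\kappa pS+G\log\frac2{s\beta}\Big).$$

**Proof.** Append ignored inputs so that $B$ divides $N$. For a candidate transcript $\tau$, let $F^\tau$ run all $p$ passes simultaneously, taking the final states of earlier passes from $\tau$. This is a read-once program with $2^{pS}$ states. By induction over the passes, an input has transcript $\tau$ exactly when $F^\tau$ ends in state $\tau$.

Cut the input into blocks of length $B$. Enlarge the transcript by the states of $F^\tau$ at all block boundaries. This can only increase the relative entropy. The inputs with a given enlarged transcript form a product $\prod_jE_j$, where $E_j$ consists of the blocks that move $F^\tau$ from the recorded entry state to the recorded exit state. Hence
$$D(T_0\|T_\theta)\le\sum_j\mathbb E\log\frac{\gamma(E_j)}{P_\theta^{\otimes B}(E_j)},$$
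with the expectation taken over Gaussian inputs.

Let $V$ consist of $\tau$ and the two boundary states of block $j$. The event $V=v$ is a product of conditions on the prefix, the block and the suffix. So Proposition 1 applies with $H=pS$.

Finally, $(1-\beta)^{s-1}\ge\frac12$ implies $P_\theta^{\otimes B}\ge(s\beta/2)^G\,\mathbb E_aP_{\theta,a}$. Jensen's inequality for the logarithm completes the proof. $\square$

## 4 Online Spectral Filtering

The upper bound needs a filter that works on every fixed input, so that fresh random bits in another pass give an independent chance of success.

In this section $\rho$ is an integer exceeding a large absolute constant, and
$$J=\lceil\log_2\rho\rceil,\qquad\Lambda=\exp\big(C\sqrt{\log\rho\,\log\log\rho}\big)$$
with $C$ sufficiently large. A random vector $Y\in\mathbb R^d$ is *normalized* if $\|Y\|^2\le\rho$ and $\mathbb EYY^\top\preceq I$. Inputs are integer vectors with $O(\ell)$-bit entries, times a known common scale, where $\log(d\rho)=O(\ell)$.

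**Proposition 3.** Let $\sqrt\rho\le W\le\rho/\Lambda$. There is a randomized filter using $W\Lambda\ell$ bits that reads at most $W$ vectors of squared norm at most $\rho$ and accepts or rejects each on arrival. It has the following properties.

(a) For every fixed input, with probability at least $0.99$, the accepted vectors satisfy $\sum yy^\top\preceq\Lambda\rho I$.

(b) For every normalized $Y$, with probability at least $0.99$ the random bits have the following property: after any history, a fresh copy of $Y$ is rejected with probability at most $10^{-5}/J$.

**Proof.** *Step 1: sketching.* Let $k=CW\le\rho$. Let $\Pi$ be a $k\times d$ matrix with $12k$-wise independent uniform entries $\pm k^{-1/2}$, generated from $O(k\ell)$ bits.

For even $m$, symmetric $M$ and $2m$-wise independent signs $\zeta$, the Hanson–Wright inequality reads
$$\|\zeta^\top M\zeta-\operatorname{tr}M\|_{L^m}\le C(\sqrt m\|M\|_F+m\|M\|)$$
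(see [KMN11]). Taking $m\approx ck$ shows that, for fixed $x$, we have $\|\Pi x\|^2=(1\pm\frac14)\|x\|^2$ except with probability $e^{-ck}$. A net of $9^W$ points then gives, with probability at least $0.999$,
$$\|x\|\le2\|\Pi x\|\quad\text{on the span of the inputs}.\tag{3}$$

Replace each input $y$ by $z=\Pi y/(2\sqrt\rho)$, and reject it if $\|z\|>1$. For normalized $Y$, with probability at least $0.99$ the matrix $\Pi$ satisfies
$$\Pr\nolimits_Y(\|z\|>1)\le e^{-ck},\qquad\mathbb E_Yzz^\top\preceq(C/k)I.\tag{4}$$
The first bound follows from Markov's inequality. For the second, take $m=6k$ and $M=k^{-1}vv^\top\otimes\mathbb EYY^\top$, and let $v$ range over a net of $9^k$ unit vectors.

*Step 2: the tests.* Place the time steps, in order, at the leaves of a tree of depth $h=\lceil\sqrt{\log\rho/\log\log\rho}\,\rceil$ and arity $P=\lceil W^{1/h}\rceil$. A vector is presented to its ancestors from the bottom up until one rejects it. The filter accepts the vectors that the root accepts.

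Fix a node. Let $\Sigma_b$ be the sum of $zz^\top$ over the vectors it accepts from its $b$-th child. Define
$$E_{0,b}=I,\qquad E_{i,b}=\sum_{b'<b}\Sigma_{b'}E_{i-1,b'}\quad(1\le i\le J).$$
The node draws independent sign matrices $\Omega_1,\dots,\Omega_P$ of size $k\times CJ$. It accepts $z$ from child $b$ if
$$\|z^\top E_{i,b}\Omega_b\|^2\le\frac{J^4}W\|E_{i,b}\Omega_b\|_F^2\quad\text{for all }1\le i\le J.$$

The node stores $E_{i,b}\Omega_{b'}$ for the current $b$ and all $i,b'$. It accumulates the next values through $E_{i,b+1}=E_{i,b}+\Sigma_bE_{i-1,b}$. Only $h$ nodes are active at a time, and all entries are known multiples of $O(J\ell)$-bit integers. The memory is $O(hPJ^3k\ell)\le W\Lambda\ell$.

Under (4), Markov's inequality shows that a fresh vector fails each of its at most $hJ$ tests with probability at most $C/J^4$. This proves (b).

*Step 3: removing the sign matrices.* Fix the input and $\Pi$. Decisions never affect lower nodes. Hence $\Omega_b$ is independent of the matrices $E_{i,b}$ and of the vectors presented by child $b$.

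Apply the Johnson–Lindenstrauss bound to every tested $z^\top E_{i,b}$ and every row of $E_{i,b}$. There are $\rho^{O(1)}$ such vectors in the tree. So, with probability at least $0.999$, every vector accepted at every node satisfies
$$\|z^\top E_{i,b}\|^2\le\frac{3J^4}W\|E_{i,b}\|_F^2.\tag{5}$$

Assume (5). We claim that if $\Sigma_b\preceq\lambda I$ for all $b$, where $\lambda\ge3J^4$, then
$$\sum_b\Sigma_b\preceq200J\lambda I.\tag{6}$$

*Step 4: powers of a triangular matrix.* Let the rows of $Z$ be the vectors accepted at the node, in order. Split the Gram matrix into blocks according to the children:
$$ZZ^\top=T+T^\top+K.$$
Here $T$ is strictly block lower triangular, and $K$ is block diagonal with $0\preceq K\preceq\lambda I$.

By induction on $i$, the row of $T^iZ$ belonging to a vector $z$ from child $b$ is $z^\top E_{i,b}$. Thus $E_{i,b}=Z_{<b}^\top(T^{i-1}Z)_{<b}$, where the subscript keeps the rows of earlier children. Put $F_i=\|T^iZ\|_F$. Inserting the splitting of the Gram matrix and using triangularity gives
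$$\|E_{i,b}\|_F^2\le2F_{i-1}F_i+\lambda F_{i-1}^2.$$
Summing (5) over the at most $W$ rows yields $F_i^2\le\lambda(2F_{i-1}F_i+\lambda F_{i-1}^2)$. Hence $F_i\le3\lambda F_{i-1}$. Since $F_0\le\sqrt W\le2^J$, the matrix $\Gamma=T+\lambda I$ satisfies
$$\|\Gamma^JZ\|_F\le(8\lambda)^J.$$

*Step 5: from powers to the norm.* We have $\Gamma+\Gamma^\top\succeq ZZ^\top\succeq0$, so $e^{-t\Gamma}$ is a contraction for $t\ge0$. Let $x$ be a unit top eigenvector of $ZZ^\top$, with eigenvalue $\chi$. We may assume $\chi\ge1$. Then $x=Zu$ with $\|u\|\le1$, so $\|\Gamma^Jx\|\le(8\lambda)^J$.

On $t\ge0$ the function $\varphi(t)=\langle x,e^{-t\Gamma}x\rangle$ therefore satisfies
$$|\varphi|\le1,\qquad|\varphi^{(J)}|\le(8\lambda)^J,\qquad|\varphi'(0)|\ge\chi/2.$$
Put $t_0=J/(8e\lambda)$. The Taylor polynomial of $\varphi$ of degree $J-1$ is bounded on $[0,t_0]$ by $1+(J/e)^J/J!\le2$. The Markov brothers' inequality bounds its derivative by $4J^2/t_0=32eJ\lambda$. Thus $\chi\le200J\lambda$, which proves (6).

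Induction up the tree gives $\sum zz^\top\preceq3J^4(200J)^hI$ at the root. By (3), the accepted inputs satisfy $\sum yy^\top\preceq48J^4(200J)^h\rho I\preceq\Lambda\rho I$. $\square$

### 4.1 Amplification by Repeated Passes

**Proposition 4.** Let $S_0\ge\max\{\rho,d\}$. With $p$ passes and $O(S_0\ell+\log L)$ bits, the mean of a normalized $Y$ can be estimated within $1/10$, except with probability $e^{-L}$, from
$$N\le C\rho+\Lambda^4L\Big(1+\Big(\frac{\rho^2}{pS_0}\Big)^{1/3}\Big)$$
samples, provided that $\log L=O(\ell)$.

**Proof.** We may assume $p\le\rho$. Put $L'=L+\log(4p)$. Let $W$ be the largest power of two not exceeding $\Lambda^{-2}\min\{\rho,(\rho pS_0)^{1/3}\}$. Set
$$q=\Big\lfloor\frac{S_0}{JW\Lambda}\Big\rfloor\ge\frac\Lambda{2J},$$
and let $N$ be the least multiple of $W$ above $C(\rho+L'\Lambda\rho/W)$. This $N$ obeys the stated bound.

A *window* is a dyadic subinterval of $\{1,\dots,N\}$ of length between $2$ and $W$. The estimator is as follows.

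> **Algorithm 1: Filtered averaging with $p$ passes**
>
> 1. In each pass, run $q$ fresh independent filters on every window.
> 2. Keep $Y_t$ if, in every window containing $t$, at least half the filters accept it.
> 3. At the end of the pass, divide the sum of the kept vectors by $N$. Replace the result by $0$ if its norm exceeds $2$.
> 4. Return the average of the $p$ results.

At most $Jq$ filters and two vector sums are stored at any time, which gives the memory bound.

*Failures of the filters.* Condition on the data. Call a filter *faulty* if the event in (a) or (b) fails. Faults are independent and have probability at most $0.02$. Call a window faulty if more than $q/4$ of its filters are. By Hoeffding's inequality, this has probability at most $e^{-q/10}$.

The number $F$ of faulty windows in a pass satisfies
$$\mathbb Ee^{qF/20}\le\exp(Ne^{-q/20})\le e^{N/W}.$$
Call the pass faulty if $F>10^{-5}N/W$. This has probability at most $e^{-cqN/W}$, independently across passes. The probability of more than $p/100$ faulty passes is at most
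$$2^pe^{-cpqN/(100W)}\le e^{-L'},$$
because $q$ is large and $pqN/W\ge L'\rho pS_0/(2JW^3)\ge L'\Lambda^6/(2J)$.

Consider a pass that is not faulty. In a window that is not faulty, every kept vector is accepted by at least $q/4$ filters satisfying (a). The kept vectors in that window thus satisfy $\sum Y_tY_t^\top\preceq4\Lambda\rho I$. Start with the windows of length $W$ and repeatedly halve faulty ones. This partitions the indices into at most $N/W+F$ singletons and windows that are not faulty. Hence
$$\sum_{t\text{ kept}}Y_tY_t^\top\preceq\frac{8\Lambda\rho N}WI.\tag{7}$$

Let $\pi_t$ be the probability that $Y_t$ is not kept, given all random bits and $Y_{<t}$. If no faulty window contains $t$, then (b) and Markov's inequality give $\pi_t\le4\cdot10^{-5}$. Faulty windows cover at most $WF$ indices. So in such a pass
$$\bar\pi:=\frac1N\sum_t\pi_t\le10^{-4}.\tag{8}$$

*Fluctuations of the data.* Now condition on the random bits and fix any pass. Put $\Phi(x)=(\|x\|^2+2N\rho)^{1/2}$. Starting from $M_0=0$, define recursively
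$$u_t=\frac{M_{t-1}}{\Phi(M_{t-1})},\qquad Y_t'=Y_t\,\mathbf 1\big\{t\text{ kept},\ |\langle u_t,Y_t\rangle|\le\sqrt{N/L'}\big\},$$
$$D_t=Y_t'-\mathbb E[Y_t'\mid Y_{<t}],\qquad M_t=M_{t-1}+D_t.$$
Concavity of the square root and $\|D_t\|^2\le4\rho$ give
$$\|M_N\|\le\Phi(M_N)\le3\sqrt{N\rho}+\sum_t\langle u_t,D_t\rangle.$$

The summands are martingale differences, bounded by $2\sqrt{N/L'}$, with conditional variance at most $1$. By Bernstein's inequality for martingales, their sum is at most $3\sqrt{NL'}$ except with probability $e^{-L'}$.

Let $U$ be the set of kept indices with $|\langle u_t,Y_t\rangle|>\sqrt{N/L'}$. Each index enters $U$ with conditional probability at most $L'/N$. So $|U|\le3L'$ except with probability $e^{-L'}$.

Cauchy–Schwarz gives $\|\mathbb E[Y_t'\mid Y_{<t}]-\mathbb EY\|\le\sqrt{\pi_t+L'/N}$. Altogether,
$$\Big\|\frac1N\sum_{t\text{ kept}}Y_t-\mathbb EY\Big\|\le3\sqrt{\frac\rho N}+4\sqrt{\frac{L'}N}+\sqrt{\bar\pi}+\frac1N\Big\|\sum_{t\in U}Y_t\Big\|.$$

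*Combining the bounds.* In a pass that is not faulty, (7) bounds the last term by $\sqrt{24L'\Lambda\rho/(WN)}$. With (8) and the choice of $N$, the error of that pass is at most $0.05$. Every pass has error at most $3$, since $\|\mathbb EY\|\le1$. The average therefore has error at most $0.08$. The total failure probability is at most $(2p+1)e^{-L'}\le e^{-L}$. $\square$

## 5 Multi-Pass Estimation of the Kernel Mean

We can now prove the two main results.

**Theorem 1.** Every $(p,S)$-algorithm that is $(\epsilon,\delta)$-accurate for $\mathcal P(\sigma,r,R)$ uses
$$n\ge\frac{c\,n^\star}{\log\big(2+r_\epsilon^2/(pS)+\epsilon/\sigma\big)}$$
samples.

**Proof.** The first two terms of $n^\star$ are classical.

* Apply Fano's inequality to $\mathcal N(\mu,\sigma^2I_r)$, with $4^r$ means at mutual distance at least $2.5\epsilon$ in the ball of radius $10\epsilon$. This gives $n\ge c\nu r_\epsilon$.
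* Testing between two Gaussian means gives $n\ge c\sigma^2L/\epsilon^2$.
* For $\epsilon>\sigma$, take the two laws on the points $\pm3\epsilon$ of a line that give one point mass $\beta_0=\sigma^2/(36\epsilon^2)$. A fixed constant sample has probability at least $\beta_0^n$ under both. Thus $\delta\ge\beta_0^n/2$, and $n\ge cL/\log(2+\epsilon/\sigma)$.

For the third term put
$$m=\max\{1,15\epsilon/\sigma\},\quad\pi=\min\{1,(15\epsilon/\sigma)^2\},\quad r'=r/m^2,\quad s=\big\lfloor(r'^2/(pS))^{1/3}\big\rfloor.$$
Then $r_\epsilon/225\le r'\le r_\epsilon$ and $\nu/225\le1/\pi\le\nu$. If $s<2$, the classical bounds suffice. Otherwise $pS\ge r'$ implies $r'\ge s^3\ge8$. Use Section 3 with
$$\alpha=1/\sqrt{r'},\qquad G=\lfloor r'/(2s^2)\rfloor\ge1,\qquad\beta=(sm)^{-2}.$$
We have $A\le\frac12$ and $\kappa pS\le r'/s^2\le4G$.

*The hard laws.* A sample is $0$ with probability $1-\pi$. Otherwise it is *active* and equals $\sigma X'/(3\sqrt\pi)$, where $X'\sim P_\theta$ lies in $\mathbb R^r\subseteq\mathbb R^d$. Call $\theta$ *regular* if $\sqrt r/2\le\|\theta\|\le2\sqrt r$. By Chebyshev's inequality, this has $\gamma$-probability at least $\frac12$.

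Let $\theta$ be regular. Since $\mathbb Ea_0=\alpha(1-s\beta)\in[\alpha/2,\alpha]$, the mean $\mu_\theta$ of a sample satisfies
$$1.25\epsilon\le\|\mu_\theta\|\le10\epsilon,\qquad\mu_{-\theta}=-\mu_\theta.$$
Also $\operatorname{Var}a_0\le\beta s^2\alpha^2=1/r$, so $\operatorname{Cov}X'\preceq5I$. If $\pi<1$, then $m=1$ and $\mathbb EX'X'^\top\preceq9I$. In both cases a sample has covariance at most $\sigma^2I_r$, and its law lies in $\mathcal P(\sigma,r,R)$.

*Change of measure.* Draw $\theta\sim\gamma$. Let $\mathbf P$ be the joint law of $\theta$, $\omega$, the active positions and the transcript. Define $\mathbf Q$ in the same way, but with $X'\sim\gamma$.

Given $\omega$ and the active positions, the algorithm is a $(p,S)$-algorithm on the vectors $X'$, whose expected number is $\pi n$. Proposition 2 gives
$$D(\mathbf Q\|\mathbf P)\le\Big(\frac{\pi n}s+G\Big)\big(32+\log(2sm^2)\big).$$

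Let $\mathcal E$ be the event that $\theta$ is regular and $\|w-\mu_\theta\|>\epsilon$. Accuracy gives $\mathbf P(\mathcal E)\le\delta$. Under $\mathbf Q$ the output is independent of $\theta$, and it cannot be within $\epsilon$ of both $\mu_\theta$ and $\mu_{-\theta}$. So $\mathbf Q(\mathcal E)\ge\frac14$, and
$$D(\mathbf Q\|\mathbf P)\ge L/4-\log2\ge L/8.$$
It follows that
$$n+\frac{sG}\pi\ge\frac{c\,\nu sL}{\log(2sm^2)}.$$
Finally, $sG/\pi\le\nu r_\epsilon\le Cn$ by the first classical bound. $\square$

**Theorem 2.** Put $\ell=\log(dL(R+\sigma)/\epsilon)$ and $\bar r=r+16$. If $S\ge Cd\ell$, then for every $p\ge1$ there is a $p$-pass algorithm that is $(\epsilon,\delta)$-accurate for $\mathcal P(\sigma,r,R)$ and uses
$$n\le n^\star\,\ell^{C}\exp\big(C\sqrt{\log\bar r\,\log\log\bar r}\big)$$
samples. It stores at most $S$ bits in total, including its random seeds, and takes time polynomial in $S$ per sample read.

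**Proof.** Take $\rho=\lceil C(1+r_\epsilon)\rceil$ and $S_0=\lfloor cS/\ell\rfloor$. We use $i_0=\lceil\log_2(R/\epsilon)\rceil$ stages on consecutive disjoint parts of the data. Stage $i$ starts from a point $w_i$ with $\|w_i-\mu\|\le R_i:=2^{-i}R$, where $w_0=0$. Note that $R_i>\epsilon$ for $i<i_0$.

Group the samples of the stage into batches of size $b_i=\lceil\sigma^2/R_i^2\rceil$. For a batch mean $\bar X$, the vector $Y^0=(\bar X-w_i)/(2R_i)$ satisfies
$$\mathbb EY^0Y^{0\top}\preceq\tfrac12I,\qquad\mathbb E\|Y^0\|^2\le1+r_\epsilon.$$

Compute $Y$ in the same way from samples rounded to a grid of mesh $\epsilon/(100\sqrt d)$. Set $Y=0$ if its squared norm exceeds $\rho$, or if a sample in the batch has norm above $R+C\sigma\sqrt{rb_i}$. These events have total probability at most $10^{-3}$. Thus $Y$ is normalized, it has the required $O(\ell)$-bit representation, and Cauchy–Schwarz gives $\|\mathbb EY-\mathbb EY^0\|\le1/20$.

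Apply Proposition 4 with failure probability $\delta/i_0$ and $\max\{1,\lfloor p/i_0\rfloor\}$ passes, obtaining $\hat y$. Let $w_{i+1}$ be $w_i+2R_i\hat y$, rounded to the grid. Its error is at most $0.3R_i+\epsilon/100\le R_{i+1}$. The last point has error at most $\epsilon$.

If $p\ge i_0$, run the stages one after another. If $p<i_0$, each stage reads its data once, so all stages fit in a single pass. In either case each stage gets at least $p/(2i_0)$ passes. Since $\sum_ib_i\le2\sigma^2/\epsilon^2+i_0$ and $i_0=O(\ell)$, the sample bound follows. $\square$

### 5.1 The Cost of Sub-Gaussian Confidence

In both corollaries, $r=d\ge6$, $\delta=e^{-d}$, and $c_K>0$ depends only on $K$.

**Corollary 1.** Let $\epsilon\le\sigma$. An $(\epsilon,\delta)$-accurate $(p,S)$-algorithm using $n\le K\sigma^2d/\epsilon^2$ samples has $pS\ge c_Kd^2$.

**Proof.** For $x=d^2/(pS)$, Theorem 1 gives $x^{1/3}\le CK\log(3+x)$. $\square$

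**Corollary 2.** Let $\epsilon=\sigma$ and $n\le Kd$. Suppose an estimator has unlimited memory but accesses the $n\times d$ data matrix $\mathbf X$ only through adaptively chosen products $\mathbf Xv$ and $\mathbf X^\top u$, each computed row by row in $b$-bit words. If it is $(\epsilon,\delta)$-accurate, it needs at least $c_Kd/b$ products in the worst case.

**Proof.** Each product is one pass with $S=b\max\{n,d\}$. Definition 2 lets later passes and the output depend on all earlier answers. Apply Corollary 1. $\square$

### 5.2 Consequences for EXPoSE

Except with probability $\delta$, the estimator of Theorem 2 satisfies
$$|\langle\phi(y),w\rangle-\eta(y)|\le\epsilon\|\phi(y)\|$$
for all queries $y$ at once. Since $f(w)-f(\mu)=\frac12\|w-\mu\|^2$, Theorem 1 limits every multi-epoch optimizer of the objective in [SEP15] that keeps the order of the data. This includes methods using clipping, momentum or variance reduction.

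The lower bound does not require unbounded features. Let $\epsilon\le\sigma/40$ and $R\ge21\epsilon$. Take any law in $\mathcal P(\sigma/2,r,20\epsilon)$ and replace samples of norm above $\sigma^2\sqrt r/\epsilon$ by zero. By the Markov and Cauchy–Schwarz inequalities, the mean moves by at most $\epsilon$, and the new law lies in $\mathcal P(\sigma,r,R)$. An $(\epsilon,\delta)$-accurate algorithm for these bounded laws thus yields a $(2\epsilon,\delta)$-accurate one for $\mathcal P(\sigma/2,r,20\epsilon)$, to which Theorem 1 applies.

## 6 Conclusion

For high-confidence estimation of a mean, $p$ passes with $S$ bits are worth essentially as much as one pass with $pS$ bits, and no more. The excess over the sub-Gaussian sample size decays only as $(pS)^{-1/3}$.

The two bounds differ by an $r^{o(1)}$ factor and logarithmic factors, and the algorithm needs the bounds $\sigma$, $r$ and $R$ in advance. The lower bound is a worst case over feature distributions, so a particular kernel may admit better estimators. It also assumes that all passes use the same order. Whether reshuffling or random access can beat the trade-off remains open.

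## References

[BGL14] D. Bakry, I. Gentil, M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

[BGL+24] M. Braverman, S. Garg, Q. Li, S. Wang, D. Woodruff, J. Zhang. A new information complexity measure for multi-pass streaming with applications. arXiv:2403.20283.

[BJWY20] O. Ben-Eliezer, R. Jayaram, D. Woodruff, E. Yogev. A framework for adversarially robust streaming algorithms. PODS, 2020.

[CC09] E. Carlen, D. Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *Geom. Funct. Anal.*, 2009.

[DH24] R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

[DHL19] Y. Dong, S. Hopkins, J. Li. Quantum entropy scoring for fast robust mean estimation and improved outlier detection. NeurIPS, 2019.

[DKPP22] I. Diakonikolas, D. Kane, A. Pensia, T. Pittas. Streaming algorithms for high-dimensional robust statistics. arXiv:2204.12399.

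[DL22] J. Depersin, G. Lecué. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Ann. Statist.*, 2022.

[DNP+24] A. Das, D. Nagaraj, S. Pal, A. Suggala, P. Varshney. Near-optimal streaming heavy-tailed statistical estimation with clipped SGD. arXiv:2410.20135.

[GHPS26] S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[Gyö86] I. Gyöngy. Mimicking the one-dimensional marginal distributions of processes having an Itô differential. *Probab. Theory Related Fields*, 1986.

[HLPS19] U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Error exponents in distributed hypothesis testing of correlations. ISIT, 2019.

[Hop20] S. Hopkins. Mean estimation with sub-Gaussian rates in polynomial time. arXiv:1809.07425.

[KMN11] D. Kane, R. Meka, J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. RANDOM, 2011.

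[KR70] R. Kallman, G.-C. Rota. On the inequality $\|f'\|^2\le4\|f\|\,\|f''\|$. *Inequalities II*, 1970.

[Leh13] J. Lehec. Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.*, 2013.

[LLVZ20] Z. Lei, K. Luh, P. Venkat, F. Zhang. A fast spectral algorithm for mean estimation with sub-Gaussian rates. arXiv:1908.04468.

[LM19] G. Lugosi, S. Mendelson. Sub-Gaussian estimators of the mean of a random vector. *Ann. Statist.*, 2019.

[MST26] Memory-sample tradeoffs in high-dimensional statistics. arXiv:2612.42591.

[PX24] E. Price, Z. Xun. Spectral guarantees for adversarial streaming PCA. FOCS, 2024.

[SEP15] M. Schneider, W. Ertel, G. Palm. Constant time EXPected Similarity Estimation using stochastic optimization. arXiv:1511.05371.

[Tal96] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*, 1996.

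[TPBR22] C.-P. Tsai, A. Prasad, S. Balakrishnan, P. Ravikumar. Heavy-tailed streaming statistical estimation. arXiv:2108.11483.
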